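# Nash equilibrium and social optimum in WiFi infrastructure networks: a short proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tinnirello, Giarré and Neglia modeled a WiFi cell as a game among $n\ge 2$ saturated stations, which share the channel with a legacy Access Point and all require the same ratio $k$, $0<k<\infty$, between uplink and downlink throughput. Their main result is that the game has exactly one pure Nash equilibrium with non-null utility, that this equilibrium and the max-min optimum are homogeneous, and that the equilibrium is Pareto optimal when its access probability does not exceed the one maximizing the homogeneous uplink throughput. We give a short, self-contained proof. The equilibrium is found without derivatives and without solving for best responses. The social optimum follows from one comparison, between an outcome and the homogeneous outcome causing the same collision probability at the Access Point. For binary exponential backoff with a finite retry limit and a minimum window of at least 2, we also prove that the homogeneous uplink throughput has a single peak, which the original argument uses without proof.**

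## I. Introduction

Under the Distributed Coordination Function (DCF) of WiFi, a saturated node is well described by one number, its probability of transmitting in a channel slot [3]. A user who controls the contention window controls this number, so channel access becomes a game. If the users care only about their uploads, the game has equilibria in which every frame collides [4].

Tinnirello, Giarré and Neglia [1] observed that infrastructure networks behave differently. Downloads come from the Access Point (AP), which contends on the same channel, so an aggressive station damages its own downlink. Their main result (Propositions 2.3–2.5 of [1]) concerns $n\ge2$ saturated stations with a common desired ratio $k\in(0,\infty)$ between uplink and downlink throughput, and an AP running legacy DCF. It has three parts.

1. There is exactly one Nash equilibrium (NE) with non-null utility. All the stations play the same access probability $\tau^*$, given by a scalar fixed point equation.
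2. The minimum of the station utilities is maximized when all the stations play a common value $\tau'$, and this outcome is Pareto optimal.
3. We have $\tau'=\min\{\tau^*,\tau_x\}$, where $\tau_x$ is the common access probability that maximizes the uplink throughput. Hence the NE is Pareto optimal if $\tau^*\le\tau_x$.

The argument in [1] obtains the monotonicity of the throughputs by differentiation, and then studies an implicit best response equation for each station. For the social optimum it uses two perturbation arguments, one for each traffic direction. The differentiation, the uniqueness of the root of the implicit equation and the single peak of the uplink throughput are stated without proof. The first perturbation argument is written only for pairwise distinct strategies. A journal version appeared as [2]; we have not consulted its full text, and our comparisons refer to [1].

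In this paper we organize the proof around one aggregate quantity, the collision probability of the AP. One identity replaces the differentiation, one monotone scalar equation replaces the best response equations, and one chain of inequalities replaces both perturbation arguments. This proves parts 1 and 2 using only that the AP access probability is a continuous, non-increasing function of its collision probability, with values in $(0,1)$. Part 3 is immediate once the uplink throughput is known to have a single peak. We prove that fact as well, so that no statement of [1] is assumed.

Several ingredients are borrowed. From [1] we keep the observations that a best response balances uplink and downlink, and that the balance condition is the same for every station. The monotonicity of the DCF access probability is known from Kumar, Altman, Miorandi and Goyal [5]. The variables $\tau/(1-\tau)$ are used by Leith, Subramanian and Duffy [6], who derive the existence of max-min fair allocations from the log-convexity of the rate region. Subramanian and Leith [7] show that throughput has a single turning point along rays in these variables. In [6] and [7] all the access probabilities are free parameters, whereas here the AP reacts to the stations. Working at a fixed value of an aggregate is a standard device for aggregative games [8].

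Section II describes the game and proves parts 1 and 2. Section III proves the single peak property and part 3, and Section IV concludes.

## II. Contention-based channel access: equilibrium and social optimum

### A. Station strategies

Each station $i=1,\dots,n$, with $n\ge2$, chooses an access probability $\tau_i\in[0,1]$. As in [1], only pure strategies are considered. An outcome $\boldsymbol\tau=(\tau_1,\dots,\tau_n)$ is *homogeneous of level $t$* if all its components equal $t$. We write

$$p_i=1-\prod_{j\ne i}(1-\tau_j),\qquad p=1-\prod_{j=1}^n(1-\tau_j)=1-(1-p_i)(1-\tau_i),$$

so that $p$ is the collision probability of the AP.

The AP has a finite retry limit $R\ge0$ and contention windows $W(j)=\min\{2^jCW_{min},CW_{max}\}$, where $2\le CW_{min}\le CW_{max}$. It transmits with probability

$$\tau_{AP}=f(p)=\frac{2}{1+\overline W(p)},\qquad \overline W(p)=\frac{\sum_{j=0}^R W(j)p^j}{\sum_{j=0}^R p^j}. \tag{1}$$

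For $p<1$ this is formula (1) of [1]. At $p=1$ we use the continuous extension. This choice does not affect the game, because all the utilities defined below vanish when $p=1$.

The function $f$ is continuous and takes values in $(0,1)$. It is also non-increasing [5]. Indeed, for $p<q$ the difference $\overline W(q)-\overline W(p)$ has the sign of

$$\sum_{0\le l<j\le R}\big(W(j)-W(l)\big)\big(q^jp^l-p^jq^l\big)\ \ge\ 0 .$$

No other property of $f$ is used in this section.

### B. Station utility

Let $P>0$ be the payload, and let $\sigma>0$ and $T>0$ be the durations of an idle and of a busy slot. With $P_{idle}=(1-p)(1-f(p))$, the uplink and downlink throughputs of station $i$ are

$$S_u^i=\frac{\tau_i(1-p_i)(1-f(p))P}{P_{idle}\sigma+(1-P_{idle})T},\qquad S_d=\frac1n\,\frac{f(p)(1-p)P}{P_{idle}\sigma+(1-P_{idle})T}. \tag{2}$$

Both are continuous in $\boldsymbol\tau$. The utility of the station is

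$$J_i=\min\{S_u^i,\;kS_d\},\qquad 0<k<\infty .$$

The value $k=0$ is excluded because it makes every utility zero.

Put $x(t)=t/(1-t)$ and $y(p)=x(f(p))$. Then $x$ is strictly increasing on $[0,1)$, and $y$ is positive and non-increasing. For $p<1$, equations (2) read

$$S_u^i=G(p)\,x(\tau_i),\qquad S_d=G(p)\,\frac{y(p)}n,\qquad G(p)=\frac{P(1-p)}{\sigma(1-p)+Tp+Ty(p)}>0. \tag{3}$$

*Remark 2.1:* The downlink throughput $S_d$ depends only on $p$, and it decreases strictly to $0$ as $p$ grows to $1$. For fixed $p_i<1$, the uplink throughput $S_u^i$ increases strictly from $0$ as $\tau_i$ grows from $0$ to $1$.

*Proof:* A node that transmits with probability $a$, while all the other nodes are silent with probability $q$, has throughput

$$\Phi(a,q)=\frac{aqP}{T-(T-\sigma)(1-a)q}.$$

This is zero if $aq=0$. Otherwise it is positive, and

$$\frac{P}{\Phi(a,q)}=T-\sigma+\frac{\sigma+T(1/q-1)}{a}. \tag{4}$$

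Thus $\Phi$ is strictly increasing in both arguments on $(0,1]^2$. By (2),

$$nS_d=\Phi\big(f(p),\,1-p\big),\qquad S_u^i=\Phi\big(\tau_i,\,(1-p_i)(1-f(p))\big).$$

When $p$ grows, $1-p$ falls and $f(p)$ does not grow, which gives the first claim. When $\tau_i$ grows, so does $p$, and $1-f(p)$ does not fall, which gives the second. ■

### C. Nash equilibria

*Proposition 2.1:* The equation

$$t=\frac{k\,f(1-(1-t)^n)}{n-(n-k)\,f(1-(1-t)^n)} \tag{5}$$

has exactly one solution $\tau^*$ in $(0,1)$. The outcome $(\tau^*,\dots,\tau^*)$ is a NE in which all the stations have the same positive utility. In every other NE all the utilities are zero.

*Proof:* If $p=1$ all the utilities are zero, so consider an outcome with $p<1$. Then $p_i<1$ for every $i$. By Remark 2.1, as a function of $\tau_i$, the utility $J_i$ is the minimum of two continuous terms: one increases strictly from $0$, and the other decreases strictly to $0$. Such a minimum is largest exactly where the two terms cross. By (3), the outcome is therefore a NE if and only if

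$$x(\tau_i)=\frac kn\,y(p)\qquad\text{for all } i.$$

Since $x$ is injective, this says that the outcome is homogeneous, with a level $t$ that is a zero of

$$h(t)=x(t)-\frac kn\,y\big(1-(1-t)^n\big). \tag{6}$$

On $[0,1)$ the function $h$ is continuous and strictly increasing, from $h(0)<0$ to $+\infty$. It therefore has exactly one zero $\tau^*$, and $\tau^*>0$. The equation $h(t)=0$ rearranges to (5), and the common utility $G(p)x(\tau^*)$ is positive. ■

### D. Social utility

The social utility is $J_S=\min_iJ_i$. An outcome is *Pareto optimal* if no other outcome gives every station at least the same utility and some station strictly more.

Let $U(t)$ and $V(t)$ be the values of $S_u^i$ and of $kS_d$ at the homogeneous outcome of level $t$. By Remark 2.1, $V$ is strictly decreasing. By (3), for $t<1$ the difference $U(t)-V(t)$ has the sign of $h(t)$. Hence $U\le V$ on $[0,\tau^*]$, with equality at $\tau^*$.

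*Proposition 2.2:* The maximizers of $J_S$ on $[0,1]^n$ are exactly the homogeneous outcomes whose level maximizes $U$ on $[0,\tau^*]$. Each of them is Pareto optimal.

*Proof:* Let $M=\max_{[0,\tau^*]}U$. The outcomes in the statement give every station utility $M$, because $U\le V$ on $[0,\tau^*]$.

Given any outcome $\boldsymbol\tau$, define $t\in[0,1]$ by

$$(1-t)^n=\prod_{i=1}^n(1-\tau_i).$$

The homogeneous outcome of level $t$ has the same $p$ as $\boldsymbol\tau$, and hence the same downlink throughput.

If $t>\tau^*$, then $J_S(\boldsymbol\tau)\le V(t)<V(\tau^*)=U(\tau^*)\le M$.

If $t\le\tau^*$, note that $\min_i\tau_i\le t$, with equality only when $\boldsymbol\tau$ is homogeneous. By (3),

$$J_S(\boldsymbol\tau)\ \le\ G(p)\,x\big(\min_i\tau_i\big)\ \le\ G(p)\,x(t)\ =\ U(t)\ \le\ M. \tag{7}$$

Thus $J_S\le M$ everywhere, and equality forces $\boldsymbol\tau$ to be homogeneous of a level $t\le\tau^*$ with $U(t)=M$.

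Finally, an outcome giving every station at least $M$ maximizes $J_S$. By what we have just shown, it gives every station exactly $M$. This proves Pareto optimality. ■

Since only the three properties of $f$ listed in Section II-A were used, both propositions also hold when the AP fixes its access probability at a constant in $(0,1)$, as in Section III-A of [1].

## III. Homogeneous uplink throughput: a single peak

To locate the maximum in Proposition 2.2, we need to know that $U$ first rises and then falls. This is asserted in Remark 2.3 of [1]. It requires an argument, because more aggressive stations collide more often but also push the AP into longer backoffs. From here on we use the specific form (1) of $f$.

### A. Reaction of the Access Point

We use Descartes' rule of signs [9]: a non-zero real polynomial has at most as many positive roots as there are sign changes in the sequence of its non-zero coefficients.

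*Remark 3.1:* The function $y(p)/p$ is convex on $(0,1)$.

*Proof:* Normalize the windows by setting

$$c_j=\frac{2W(j)}{CW_{min}}-1\quad(0\le j\le R),\qquad c_{-1}=0,\qquad \bar c=\frac{2CW_{max}}{CW_{min}}-1.$$

The sequence $c_j$ is non-decreasing, and $c_j=\min\{2c_{j-1}+1,\bar c\}$ for $0\le j\le R$. Define

$$\eta(p)=\frac{\sum_{j=0}^Rp^j}{\sum_{j=0}^Rc_jp^j}=\frac1{2\overline W(p)/CW_{min}-1}.$$

This function is smooth, positive and non-increasing on $[0,1]$, and $\eta(0)=1$.

We first show that $\eta$ is convex. If it is not, then by slightly raising a chord we find a line $\alpha-\beta p$ and points $0<z_1<z_2<z_3<1$ at which $\eta(p)-\alpha+\beta p$ has signs $-,+,-$. Since $\eta$ is non-increasing and positive, $\beta\ge0$ and $\alpha>0$. The same three signs are taken by the polynomial

$$Q(p)=\big(\eta(p)-\alpha+\beta p\big)\sum_{j=0}^Rc_jp^j=\sum_{j=0}^R\psi(c_{j-1})\,p^j+\beta c_R\,p^{R+1},$$

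where $\psi(c)=1+\beta c-\alpha\min\{2c+1,\bar c\}$.

The function $\psi$ is convex, so the set where it is negative is an interval. As the $c_j$ are non-decreasing and $\beta c_R\ge0$, the negative coefficients of $Q$ occupy consecutive positions. There are two cases.

- If the lowest non-zero coefficient is negative, there is at most one sign change. But $Q$ has two roots in $(z_1,z_3)$.
- If it is positive, there are at most two sign changes. But then $Q$ is positive just to the right of $0$, so it has a third root in $(0,z_1)$.

Both cases contradict Descartes' rule, so $\eta$ is convex. In particular, $s=-p\,\eta'(p)$ satisfies $0\le s\le\eta(0)-\eta(p)\le1$.

Now let $r=1-2/CW_{min}\in[0,1)$ and $D=1+r\eta\ge1$. By (1),

$$y=\frac{2}{\overline W-1}=\frac4{CW_{min}}\cdot\frac\eta D .$$

Since $(\eta/D)'=\eta'/D^2$ and $(\eta/D)''=\eta''/D^2-2r(\eta')^2/D^3$, we obtain

$$p^3\left(\frac{\eta}{pD}\right)''=\frac{p^2\eta''}{D^2}+\frac{2s}{D^2}\left(1-\frac{rs}D\right)+\frac{2\eta}D .$$

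All three terms are non-negative. ■

### B. Pareto optimality of the equilibrium

The next step is the standard argument that a positive concave function divided by a positive convex one is quasi-concave [10].

*Remark 3.2:* There is $\tau_x\in(0,1)$ such that $U$ is strictly increasing on $[0,\tau_x]$ and strictly decreasing on $[\tau_x,1]$.

*Proof:* For $t\in(0,1)$ use the increasing change of variable $p=1-(1-t)^n$. By (3), $U(t)=P\,N(p)/E(p)$, where

$$N(p)=\frac{(1-p)^{1-1/n}-(1-p)}{p}=1-\Big(1-\frac1n\Big)\int_0^1(1-up)^{-1/n}\,du,$$

$$E(p)=T+\sigma\,\frac{1-p}p+T\,\frac{y(p)}p .$$

The integrand is convex in $p$, so $N$ is concave. The function $E$ is positive, and it is strictly convex by Remark 3.1 and the strict convexity of $1/p$.

Take $0<t_1<t_2<t_3<1$ and let $\lambda=\min\{U(t_1),U(t_3)\}>0$. The function $PN-\lambda E$ is strictly concave in $p$. It is non-negative at the points corresponding to $t_1$ and $t_3$, so it is positive between them. Therefore

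$$U(t_2)>\min\{U(t_1),U(t_3)\}. \tag{8}$$

The function $U$ is continuous on $[0,1]$ and positive on $(0,1)$. It vanishes at $0$ and, since $n\ge2$, at $1$. So it has a maximizer $\tau_x\in(0,1)$, which is unique by (8). Applying (8) with $t_3=\tau_x$, and then with $t_1=\tau_x$, gives the two monotonicity claims. ■

*Proposition 3.1:* The social utility has a unique maximizer, the homogeneous outcome of level $\tau'=\min\{\tau^*,\tau_x\}$, and this outcome is Pareto optimal. The NE $(\tau^*,\dots,\tau^*)$ is Pareto optimal if and only if $\tau^*\le\tau_x$, that is, if and only if

$$k\ \le\ k_x=\frac{n\,x(\tau_x)}{y\big(1-(1-\tau_x)^n\big)} .$$

*Proof:* By Remark 3.2, $\tau'$ is the only maximizer of $U$ on $[0,\tau^*]$, so the first claim follows from Proposition 2.2.

If $\tau^*\le\tau_x$, the NE is this Pareto optimal outcome. If $\tau^*>\tau_x$, the homogeneous outcome of level $\tau_x$ gives every station $U(\tau_x)>U(\tau^*)$, so the NE is not Pareto optimal.

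Finally, since $h$ is strictly increasing, $\tau^*\le\tau_x$ is equivalent to $h(\tau_x)\ge0$. By (6), this is $k\le k_x$. ■

The function $U$ does not involve $k$, so neither does the threshold $k_x$.

## IV. Conclusions

We gave a complete proof of the main result of [1] for saturated stations with a common ratio $0<k<\infty$ and a legacy AP. Proposition 2.1 yields Proposition 2.3 of [1], and Propositions 2.2 and 3.1 yield its Propositions 2.4 and 2.5.

The simplification comes from holding the collision probability of the AP fixed. This fixes the downlink throughput and makes each uplink throughput proportional to $\tau_i/(1-\tau_i)$. The equilibrium then reduces to the monotone function (6), and the social optimum to the comparison (7), which covers ties and boundary outcomes with no extra work. Derivatives and the doubling rule of the backoff enter only in Section III, to establish the single peak that [1] assumes. The upload-only case $k=\infty$ and the ACK suppression scheme of [1] are separate results, which we have not addressed.
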